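\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\err}{\operatorname{err}}
\newcommand{\reg}{\operatorname{reg}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\E}{\mathbf{E}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{Error-Correcting Tournaments of Optimal Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An error-correcting tournament reduces $k$-class classification to games between pairs of labels. Its regret ratio is its depth divided by its robustness $m$. For every $k$ and $m$, we determine exactly the least depth of a deterministic tournament without importance weights. It is $G(k,m)+m-1$, where $G$ is given by a one-line integer recurrence.

This improves both bounds in the main theorem of Beygelzimer, Langford and Ravikumar, and removes the importance weights on which that theorem relies. At $m=\lceil 4\ln k\rceil$ the ratio is at most $4.5$ for all $k$ and tends to about $4.26$, compared with their $5.5$ with weights and $6.5$ without. As $m/\ln k$ grows the ratio tends to $3$, which closes their gap between $3$ and $4$ for unweighted tournaments. We also show that weights cannot improve the limiting tradeoff, and we raise the lower bound for tournaments of variable length from $2$ to $3-o(1)$.
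\end{abstract}

\section{Introduction}

In multiclass classification, a predictor sees an instance $x$ and must name one of $k$ labels. One way to build such a predictor is to hold a tournament among the labels, with a binary classifier deciding each game. Binary classifiers make mistakes, so the tournament should keep the multiclass regret within a small multiple of the average binary regret. This multiple is the \emph{regret ratio}.

Beygelzimer, Langford and Ravikumar~\cite{BLR} showed that a constant ratio is possible in logarithmic depth. They play $m$ interleaved single-elimination brackets, followed by a final among the bracket winners. Their main theorem bounds the ratio by
\begin{equation}\label{old}
\begin{cases}
2+\frac{\lceil m\rceil_2}{m}+\frac{k}{2m} & \text{for $m\ge2$ and $k>2$,}\\[3pt]
4+\frac{2\ln k}{m}+2\sqrt{\frac{\ln k}{m}} & \text{for $k\le 2^{62}$ and $m\le4\log_2k$,}
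\end{cases}
\end{equation}
where $\lceil m\rceil_2$ is $m$ rounded up to a power of two. The second bound rests on a computer calculation. Their proof lowers its leading term from $4$ to $3$ when $m$ is a power of two.

These bounds depend on \emph{importance weights}: in the final, a single outcome counts for many games. With ordinary games only, the bounds of~\cite{BLR} increase by $1$, and so never fall below $4$. The lower bounds of~\cite{BLR} are for this unweighted model. They are about $3$ for large $k$ when the number of rounds is fixed, and $2$ when it may depend on the outcomes. We know of no later improvement in this model; see~\cite{survey} for a subsequent survey of learning reductions.

\medskip
Three questions remain.
\begin{enumerate}
\item Can the ratio approach $3$ without importance weights?
\item What is the best ratio at a given depth?
\item For large $k$, can weights or early stopping bring the ratio below $3$?
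\end{enumerate}
We answer the second question exactly, for every $k$ and every depth. The answer to the first is yes, already at logarithmic depth. The answer to the third is no, apart from terms that vanish as $k$ grows.

The main new ingredient is the final phase. A final that knows only the bracket winners discards most of what the brackets revealed. We keep the whole directed graph of results, and track the \emph{sets} of labels that have lost fewer than $m$ games to outsiders. The essential ones among these sets are subtrees of a single tree. Pairing the leaves of a suitable subtree makes progress whatever the outcomes are, and $m-1$ such rounds suffice. The final may recall a label that has been eliminated from every bracket. For the first phase, we show that a greedy schedule and a simple adversary obey the same recurrence, so the upper and lower bounds meet.

The tree structure comes from work on source location in directed graphs, by Ito et al.~\cite{Ito}, B\'ar\'asz, Becker and Frank~\cite{BBF}, and van den Heuvel and Johnson~\cite{HJ}. Pairing the leaves of a tree so that their paths overlap is familiar from connectivity augmentation~\cite{ET}. The division into two phases is that of~\cite{BLR}, whose first phase builds on the fault-tolerant networks of Denejko et al.~\cite{DDPP}.

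Several related problems have different answers. Ravikumar, Ganesan and Lakshmanan~\cite{RGL} determine the total number of comparisons needed to find a maximum against lies, while we count rounds. Efremenko, Molter and Zehavi~\cite{EMZ} protect a knockout tournament from manipulation by entering each player many times, while here a label plays at most once per round. In search with lies, one may ask about arbitrary subsets. The constant $3$ appears there in Berlekamp's work~\cite{Ber}, and our lower bounds borrow his device of keeping three candidates in play. Rounded binomial processes similar to our recurrence also occur in that literature~\cite{CE}.

Our optimality statements concern deterministic pairwise tournaments, with regret averaged over rounds as in~\cite{BLR}. The optimal tournament plays $O(km)$ games on each example, so it does not retain the logarithmic evaluation time of~\cite{BLR}. We also give a weighted variant that has the same limiting ratio and makes $O(\log^3k)$ classifier calls when $m=\Theta(\log k)$.

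\paragraph{Paper overview}
Section~\ref{S:prelim} expresses the regret ratio through cuts in the graph of results. Section~\ref{S:alg} describes the tournament. Section~\ref{S:analysis} states the main theorem, proves its upper bounds, and gives the fast variant. Section~\ref{S:lower} proves the lower bounds.

\section{Preliminaries}\label{S:prelim}

Let $Y=\{1,\dots,k\}$ with $k\ge2$, and write $(z)_+=\max(z,0)$. For a distribution $D$ on $X\times Y$ and a classifier $g$, let $\err(g,D)=\Pr_{(x,y)\sim D}[g(x)\ne y]$ and $\reg(g,D)=\err(g,D)-\min_{g'}\err(g',D)$.

A \emph{tournament} proceeds in rounds. In each round it chooses disjoint pairs of labels, as a deterministic function of earlier outcomes. Each pair plays a game, which either label may win. At the end the tournament names a \emph{champion} $w$. Its \emph{depth} is the largest number of rounds it can take.

Given the games played so far, a set $S\subseteq Y$, and a vector $p\in\mathbb R^k$, let
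\begin{align*}
\lambda(S)&=\text{the number of games in which a label in $S$ lost to a label outside $S$},\\
\cost(p)&=\sum_{\text{games in which $a$ beat $b$}}(p_b-p_a)_+ .
\end{align*}
The \emph{regret ratio} of a tournament of depth $d$ is the least $R$ such that $\max_yp_y-p_w\le R\cdot\cost(p)/d$ for all outcomes and all probability vectors $p$. This is the quantity bounded in the proof of~\eqref{old}.

A tournament is \emph{$m$-robust} if, for all outcomes, it ends with $\lambda(S)\ge m$ for every nonempty set $S$ that does not contain the champion.

\begin{lemma}\label{L:cut}
Consider a completed tournament with champion $w$, and let $\mu$ be the minimum of $\lambda(S)$ over nonempty $S\subseteq Y\setminus\{w\}$. Then $\cost(p)\ge\mu\,(\max_yp_y-p_w)$ for all $p\in\mathbb R^k$. Equality holds for some probability vector with $p_w<\max_yp_y$.
\end{lemma}
\begin{proof}
Let $S_\theta=\{y:p_y>\theta\}$. A game in which $a$ beat $b$ is counted in $\lambda(S_\theta)$ exactly when $p_a\le\theta<p_b$. Hence $\cost(p)=\int\lambda(S_\theta)\,d\theta$. For $p_w\le\theta<\max_yp_y$, the set $S_\theta$ is nonempty and avoids $w$, which gives the inequality. For equality, take $p$ uniform on a minimizing set.
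\end{proof}

Thus a tournament of depth $d$ has regret ratio exactly $d/m$, where $m$ is the largest integer for which it is $m$-robust.

To use a tournament $T$ as a reduction, let a binary classifier $f$ decide the game between $a$ and $b$ in round $t$ from the input $(x,t,\{a,b\})$. The multiclass classifier $T(f)$ outputs the champion. An example $(x,y)$ produces one binary example for each game that $y$ plays on $x$, with $y$ as the correct answer. As in~\cite{BLR}, the rounds are trained in order. Let $W\le d$ be the expected number of binary examples produced by $(x,y)\sim D$, and let $D'$ be their normalized distribution.

Put $p=D(\cdot\mid x)$. Given $x$, a game in which $a$ beats $b$ contributes $p_b/W$ to the error of $f$ on $D'$, and $\min(p_a,p_b)/W$ to the optimal error. Therefore $W\reg(f,D')=\E_x\cost(p)$. By Lemma~\ref{L:cut}, every $m$-robust tournament of depth $d$ satisfies
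\begin{equation}\label{transfer}
\reg(T(f),D)\le\frac dm\,\reg(f,D')\qquad\text{for all $D$ and $f$.}
\end{equation}

A \emph{weighted} tournament may also schedule a game of positive integer weight $c$. Such a game occupies both labels for $c$ consecutive rounds and has a single outcome. It is counted $c$ times in $\lambda$, in $\cost$ and in $D'$. Lemma~\ref{L:cut} and~\eqref{transfer} are unchanged. Tournaments are unweighted unless we say otherwise.

\section{The Tournament}\label{S:alg}

Fix an integer $m\ge1$.

\subsection{The First Phase}

There are $m$ single-elimination brackets. Bracket $i$ has a set $R_i$ of remaining labels, initially $Y$. To schedule a round, go through $i=1,\dots,m$ in order, and form as many pairs as possible among the labels of $R_i$ that do not yet have a game in this round. These games belong to bracket $i$, and their losers are removed from $R_i$ only. The phase ends when every $R_i$ consists of one label, the winner of bracket $i$.

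Its length is governed by the integers $Q_t(\ell)$, for $t,\ell\ge0$, defined by
\begin{equation}\label{rec}
Q_0(\ell)=(k-1)\ell,\qquad Q_t(0)=0,\qquad
Q_{t+1}(\ell)=\left\lfloor\frac{Q_t(\ell)+Q_t(\ell-1)}2\right\rfloor\quad(\ell\ge1).
\end{equation}
Let
\[
G(k,m)=\min\{t:Q_t(m)=0\}.
\]
For example, when $k=8$ the vector $(Q_t(1),Q_t(2),Q_t(3))$ takes the values
\[
(7,14,21),\ (3,10,17),\ (1,6,13),\ (0,3,9),\ (0,1,6),\ (0,0,3),\ (0,0,1),\ (0,0,0),
\]
so $G(8,3)=7$.

\subsection{The Second Phase}

Here $\lambda$ counts all games played so far, in both phases. The \emph{deficit} of a nonempty set $S$ is $\delta(S)=m-\lambda(S)$, and $S$ is \emph{live} if $\delta(S)>0$. We need to reach a position in which some label belongs to every live set.

A nonempty set $S$ is \emph{solid} if $\lambda(Z)>\lambda(S)$ for every nonempty proper subset $Z$ of $S$. Every live set contains a solid set of at least the same deficit: among its nonempty subsets that minimize $\lambda$, take one that is minimal under inclusion. The following lemma is known. We include a proof in Section~\ref{S:tree}.

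\begin{lemma}[B\'ar\'asz, Becker and Frank~\cite{BBF}]\label{L:tree}
After any collection of games, there is a tree on the vertex set $Y$ in which every solid set induces a subtree.
\end{lemma}

As long as no label belongs to every live set, play a round as follows.
\begin{enumerate}
\item Take a tree $\Gamma$ as in Lemma~\ref{L:tree} for the current results. Let $C$ be an inclusion-minimal subtree of $\Gamma$ that meets every live set. It has at least two vertices. Let $n\ge2$ be its number of leaves.
\item Choose $\lfloor n/2\rfloor$ disjoint pairs of leaves of $C$ so that the paths joining them have the greatest possible total length.
\item If $n$ is odd, pair the remaining leaf with an interior vertex of one of these paths.
\item Each pair plays one game.
\end{enumerate}
Step 3 is possible because no two leaves are adjacent when $n\ge3$. The chosen vertex is not a leaf, so all pairs are disjoint. Ties are broken by any fixed rule.

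When some label belongs to every live set, it is named champion. A tournament that stops in this way is $m$-robust by definition.

\section{Analysis}\label{S:analysis}

\subsection{Regret Analysis}

\begin{theorem}[Main Theorem]\label{T:main}
For all $k\ge2$ and $m\ge1$, the least depth of an $m$-robust tournament on $k$ labels is exactly
\[
G(k,m)+m-1,
\]
and the tournament $T$ of Section~\ref{S:alg} attains it. For all distributions $D$ and binary classifiers $f$,
\[
\reg(T(f),D)\le\frac{G(k,m)+m-1}{m}\,\reg(f,D').
\]
The factor on the right is at most
\[
\begin{cases}
3+\frac{k-4}{2m}&\text{for all $k$ and $m$,}\\[3pt]
3+\frac{2\ln k}{m}+2\sqrt{\frac{\ln k}{m}}&\text{for all $k$ and all $m\le25\ln k$,}\\[3pt]
3+\frac{2\ln(km)}{m}+2\sqrt{\frac{\ln(km)}{m}}&\text{for all $k$ and $m$.}
\end{cases}
\]
\end{theorem}

The first two bounds are smaller than their counterparts in~\eqref{old} wherever those apply. By Lemma~\ref{L:cut}, the theorem also gives the best regret ratio at each depth $d\ge\lceil\log_2k\rceil$: it is $d/m$ for the largest $m$ with $G(k,m)+m-1\le d$.

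At logarithmic depth the optimum has a simple limit, which weights do not change. Let $I(q)=\ln2+q\ln q+(1-q)\ln(1-q)$. The function $x\mapsto xI(1/x)$ increases continuously from $0$ to $\infty$ on $[2,\infty)$. For $c>0$, let $\xi(c)$ be the solution $x>2$ of $xI(1/x)=1/c$.

\begin{corollary}\label{C:limit}
Let $k\to\infty$ and $m/\ln k\to c\in(0,\infty)$. With or without weights, the least depth of an $m$-robust tournament is $(1+\xi(c)+o(1))\,m$.
\end{corollary}

For instance, $1+\xi(4)\approx4.26$. The lower bound in Theorem~\ref{T:main} and the corollary are proved in Section~\ref{S:lower}. The upper bounds follow from~\eqref{transfer} and the next three lemmas.

\begin{lemma}[First Phase Depth]\label{L:first}
The first phase ends within $G(k,m)$ rounds.
\end{lemma}
\begin{proof}
We use only the following property of the schedule.
\begin{itemize}
\item[$(*)$] In each round and for each $\ell$, all but at most one of the labels in $R_\ell$ play a game in one of the brackets $1,\dots,\ell$.
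\end{itemize}
Let $q_t(\ell)=\sum_{i\le\ell}(|R_i|-1)$, evaluated after $t$ rounds. This is the number of games still to be played in brackets $1,\dots,\ell$. By $(*)$, at least $\lceil(|R_\ell|-1)/2\rceil$ of them are played in the next round. Since $|R_\ell|-1=q_t(\ell)-q_t(\ell-1)$,
\[
q_{t+1}(\ell)\le q_t(\ell)-\left\lceil\frac{q_t(\ell)-q_t(\ell-1)}2\right\rceil
=\left\lfloor\frac{q_t(\ell)+q_t(\ell-1)}2\right\rfloor .
\]
We have $q_0=Q_0$ and $q_t(0)=0$, so induction gives $q_t(\ell)\le Q_t(\ell)$. The phase is over when $q_t(m)=0$.
\end{proof}

Let $\rho(S)$ be the number of brackets won by labels in $S$. If $S$ is nonempty and does not contain the winner of bracket $i$, then a last label of $S$ to leave $R_i$ lost to a label outside $S$. Each game belongs to one bracket, so at the end of the first phase
\begin{equation}\label{roots}
\lambda(S)\ge m-\rho(S)\qquad\text{for every nonempty $S$.}
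\end{equation}

\begin{lemma}[Second Phase Depth]\label{L:second}
The second phase ends within $m-1$ rounds.
\end{lemma}
\begin{proof}
A \emph{split} is a family of at least two pairwise disjoint live sets. Its \emph{value} is the sum of their deficits. Let $\sigma$ be the greatest value of a split, or $0$ if there is no split. By~\eqref{roots}, $\delta(S)\le\rho(S)$ when the phase begins, so at that time $\sigma\le m$. It suffices to prove that $\sigma\ge2$ whenever a round is about to be played, and that each round decreases $\sigma$.

Consider such a round, with its trees $\Gamma$ and $C$. For each leaf $u$ of $C$, minimality gives a live set that misses $C-u$. Passing to a subset, we obtain a live solid set $J_u$ with $J_u\cap C=\{u\}$. We claim that
\begin{equation}\label{leaf}
\text{every live solid set $S$ that meets $J_u$ contains $u$.}
\end{equation}
Indeed, $S$, $J_u$ and $C$ are pairwise intersecting subtrees of $\Gamma$. They therefore have a common vertex, which can only be $u$. In particular, the sets $J_u$ are pairwise disjoint. They form a split, so $\sigma\ge2$.

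Next, any two paths chosen in Step 2 share a vertex. If the paths from $a$ to $b$ and from $a'$ to $b'$ were disjoint, pairing $a$ with $a'$ and $b$ with $b'$ would increase the total length by twice the distance between the paths.

Now let $\mathcal S$ be any split of value $\sigma$. We show that some game of the round is played between two different members of $\mathcal S$. We may assume that the members are solid. Replacing each by a solid subset of at least the same deficit gives another split of value $\sigma$, and a game between two of the subsets is a game between the original members.

Every leaf $u$ of $C$ belongs to a member of $\mathcal S$. Otherwise, by~\eqref{leaf}, $J_u$ would be disjoint from all members, and adding it would increase the value.

Suppose that no game joins different members. Then each pair of Step 2 lies in one member, which is a subtree and so contains the path joining the pair. These paths intersect pairwise, so they all lie in the same member $S$. If $n$ is odd, the opponent of the remaining leaf lies in $S$, and hence so does that leaf. Thus $S$ contains all leaves of $C$, and therefore all of $C$. But $\mathcal S$ has a second member, which is live and must meet $C$. This contradicts disjointness.

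So some game joins two members of $\mathcal S$. Whichever label loses it, the deficit of the member containing that label decreases. Deficits never increase, so every split after the round was also a split before it. If its value was $\sigma$, that value has now decreased. Otherwise its value was already at most $\sigma-1$. Hence $\sigma$ decreases by at least one.
\end{proof}

To estimate $G$, let $B_t$ be binomial with parameters $t$ and $1/2$, and put
\[
U_t(\ell)=(k-1)\,\E(\ell-B_t)_+ .
\]
The numbers $U_t(\ell)$ satisfy~\eqref{rec} without the rounding. Rounding loses at most $1/2$, and $\frac{\ell+(\ell-1)}2+\frac12=\ell$. Induction on $t$ therefore gives
\begin{equation}\label{sandwich}
U_t(\ell)-\ell\le Q_t(\ell)\le U_t(\ell).
\end{equation}

\begin{lemma}[Explicit Bounds]\label{L:explicit}
We have $G(k,m)\le2m+\lfloor k/2\rfloor-1$. We also have $G(k,m)\le2m+2\Lambda+2\sqrt{m\Lambda}+1$ for $\Lambda=\ln(km)$, and for $\Lambda=\ln k$ if $m\le25\ln k$.
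\end{lemma}
\begin{proof}
For integers $z$, let $\psi(z)=\lfloor(z)_+^2/4\rfloor$. Then $\psi(z)-\psi(z-1)=\lfloor(z)_+/2\rfloor$, so $\psi(z+1)+\psi(z-1)\le2\psi(z)+1$. With $s=\lfloor k/2\rfloor$, we claim that
\[
Q_t(\ell)\le\psi(2\ell+s-t).
\]
For $t=0$ this follows from $(2\ell+s)^2/4\ge2\ell s\ge(k-1)\ell$. The inequality for $\psi$ gives the inductive step. Since $\psi(1)=0$, the first bound follows.

For the other bounds, put $\Delta=2\Lambda+2\sqrt{m\Lambda}$, $\tau=2m+\Delta$, $t=\lceil\tau\rceil$ and $\theta=2\Delta/\tau$. Then
\[
\Delta^2=4\Lambda\bigl(m+\Lambda+2\sqrt{m\Lambda}\bigr)\ge2\tau\Lambda .
\]
We use $(z)_+\le e^{\theta z}/(e\theta)$ and $(1+e^{-\theta})/2\le\min\{1,e^{-\theta/2+\theta^2/8}\}$ to get
\[
U_t(m)\le\frac{k-1}{e\theta}\,e^{\theta m}\left(\frac{1+e^{-\theta}}2\right)^{\tau}
\le\frac{k-1}{e\theta}\,e^{-\Delta^2/(2\tau)}
\le\frac{k-1}{e\theta}\,e^{-\Lambda}.
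\]
Here $1/\theta=1/2+m/\Delta$. If $\Lambda=\ln(km)$, then $\Delta>1$ and $1/\theta<em$. If $\Lambda=\ln k$ and $r=\sqrt{m/\Lambda}\le5$, then $1/\theta=1/2+r^2/(2+2r)\le31/12<e$. In both cases $U_t(m)<1$, so $Q_t(m)=0$ and $G(k,m)\le t\le\tau+1$.
\end{proof}

\subsection{Proof of Lemma~\ref{L:tree}}\label{S:tree}

We establish two properties of solid sets and then build the tree from them.

\medskip\noindent
(i) \emph{The union of two intersecting solid sets is solid.}
The function $\lambda$ counts the arcs entering a set in a directed graph, so it is submodular. If $S$ is solid and $Z$ meets $S$, then
\[
\lambda(Z\cup S)\le\lambda(Z)+\lambda(S)-\lambda(Z\cap S)\le\lambda(Z),
\]
and the last inequality is strict unless $S\subseteq Z$. Let $S,S'$ be intersecting solid sets, and let $Z$ be a nonempty proper subset of their union. We may assume that $Z$ meets $S$. Then $\lambda(Z)\ge\lambda(Z\cup S)\ge\lambda(S\cup S')$. Equality in both places would force $S\cup S'\subseteq Z$, so $\lambda(Z)>\lambda(S\cup S')$.

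\medskip\noindent
(ii) \emph{Pairwise intersecting solid sets have a common element.}
Let $S_1,\dots,S_r$ be a counterexample with $r$ as small as possible, so that $r\ge3$. The sets $Z_i=\bigcap_{j\ne i}S_j$ are nonempty and pairwise disjoint. Taking indices modulo $r$, the set $S_{i+1}$ contains both $Z_i$ and $Z_{i+2}$. Thus $Z_i$ is a proper subset of $S_{i+1}$, and $\sum_i\lambda(Z_i)>\sum_i\lambda(S_i)$. However, a game is counted in at most one $\lambda(Z_i)$. If it is, its winner lies outside some $S_j\supseteq Z_i$, so it is also counted in $\lambda(S_j)$. This is a contradiction.

\medskip
We now show, by induction on $|V|$, that every family of nonempty subsets of a finite set $V$ with properties (i) and (ii) consists of subtrees of some tree on $V$. The case $|V|=1$ is trivial. Add all singletons to the family, which preserves both properties, and fix $v\in V$. By (i), the maximal members $V_1,\dots,V_s$ that avoid $v$ partition $V\setminus\{v\}$.

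Consider $V_i$ together with all members that contain $v$ and meet $V_i$. These sets intersect pairwise, so they have a common element $v_i\in V_i$. The nonempty intersections of members with $V_i$ again satisfy (i) and (ii); for (ii), add $V_i$ to the subfamily in question. Induction gives a tree on each $V_i$ in which these intersections are subtrees. Join $v$ to every $v_i$.

A member that avoids $v$ lies in one $V_i$ and is connected there. A member that contains $v$ meets each $V_i$ in the empty set or in a subtree containing $v_i$. So it is connected too. \qed

\subsection{Computational Complexity}

The tournament of Section~\ref{S:alg} plays $O(km)$ games, and its second phase consults all their outcomes. If weights are allowed, almost the same depth is possible while evaluating very few games.

\begin{theorem}\label{T:fast}
For all $k\ge2$ and $m\ge1$, there is an $m$-robust weighted tournament of depth at most
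\[
d=G(k,m)+m-1+\lceil2\log_2m\rceil
\]
that needs $O(md^2)$ classifier calls per training or test example. For $m=O(\log k)$, this is $O(\log^3k)$.
\end{theorem}
\begin{proof}
In the first phase, keep lists $A_1,\dots,A_m$ and a \emph{pool}. A label in $A_\ell$ belongs to $R_i$ exactly when $i\ge\ell$. Initially all labels are in $A_1$. At the start of a round, each list of odd length moves its last entry permanently to the pool. Consecutive entries of $A_\ell$ are then paired in bracket $\ell$. The new $A_\ell$ consists of the winners from $A_\ell$ followed by the losers from $A_{\ell-1}$, in order. Labels in the pool are paired among themselves by the greedy rule of Section~\ref{S:alg}. This schedule has property $(*)$, so Lemma~\ref{L:first} and~\eqref{roots} apply.

For the second phase, let $h=\lceil2\log_2m\rceil$ and $N=2^h\ge m^2$. Distribute $N$ tokens among the bracket winners, giving each at least $\lfloor N/m\rfloor$ for every bracket it won. There are stages $i=0,\dots,h-1$, and at the start of stage $i$ every holding is a multiple of $2^i$. The number of labels that hold an odd multiple is even. Pair these labels in games of weight $\lceil2^im/N\rceil$, and let each loser give $2^i$ tokens to its opponent. All holdings are now multiples of $2^{i+1}$. After the last stage, one label holds all the tokens and is named champion. The stages take at most $m-1+h$ rounds in total.

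A set $S$ that avoids the champion has lost all its tokens. If $\rho(S)>0$, the second phase has therefore increased $\lambda(S)$ by at least
\[
\frac mN\,\rho(S)\left\lfloor\frac Nm\right\rfloor>\rho(S)\left(1-\frac mN\right)\ge\rho(S)-1 .
\]
The increase is an integer, so it is at least $\rho(S)$. With~\eqref{roots}, this proves $m$-robustness.

It remains to count calls. The lengths of the lists do not depend on the outcomes. We can therefore index a game within a list by its round, list and position, and have the classifier choose a side without knowing the two labels. This does not affect~\eqref{transfer}. As in~\cite{BLR}, the label at any position is found by tracing backward through at most $d$ games. At most $md$ labels enter the pool, so identifying them and playing all pool games takes $O(md^2)$ calls. Any bracket winner still in a list is traced in the same way, and the second phase has at most $mh$ games. For training, we also follow the true label forward through at most $d$ games.
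\end{proof}

\section{Lower Bounds}\label{S:lower}

Let $L_t(y)$ be the number of losses of label $y$ in the first $t$ rounds. The \emph{standings adversary} awards each game to the label that has fewer losses when the game starts, and breaks ties in favor of the smaller label. Under this adversary, label $1$ never loses.

We view a game of weight $c$ as $c$ games in consecutive rounds. In each of them, the loser starts with at least as many losses as the winner. A tournament that has stopped is padded with idle rounds.

\begin{lemma}\label{L:adversary}
For every tournament, weighted or not, the standings adversary ensures that
\[
P_t(\ell):=\sum_{y\in Y}(\ell-L_t(y))_+\ \ge\ Q_t(\ell)+\ell\qquad\text{for all $t,\ell\ge0$.}
\]
\end{lemma}
\begin{proof}
Equality holds when $t=0$ or $\ell=0$. For $\ell\ge1$, the number of labels with $L_t(y)<\ell$ is $n=P_t(\ell)-P_t(\ell-1)$. Such a label can lose only to another such label, so at most $\lfloor n/2\rfloor$ of them lose in the next round. By induction,
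\[
P_{t+1}(\ell)\ge\left\lceil\frac{P_t(\ell)+P_t(\ell-1)}2\right\rceil
\ge\left\lceil\frac{Q_t(\ell)+Q_t(\ell-1)+2\ell-1}2\right\rceil
=Q_{t+1}(\ell)+\ell .\qedhere
\]
\end{proof}

The next two proofs use only one consequence of $m$-robustness: at the end, at most one label has fewer than $m$ losses.

\begin{proof}[Proof of the lower bound in Theorem~\ref{T:main}]
Run the standings adversary for $t=G(k,m)-1$ rounds. Then $P_t(m)\ge m+1$. Label $1$ contributes $m$ to this sum, so some label $b\ne1$ has fewer than $m$ losses. From now on, let $b$ win all its games. Label $1$ must then reach $m$ losses, and it has none so far. This takes at least $m$ further rounds, for a total of $G(k,m)+m-1$.
\end{proof}

Thus the same depth is needed even for the weaker task of finding a label that is promised to lose fewer than $m$ games. For weighted tournaments, a third candidate gives nearly the same bound.

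\begin{theorem}\label{T:weighted}
If $t\ge1$ and $Q_t(m)>m$, then every $m$-robust weighted tournament has depth at least $t+m$. In particular, every such tournament has depth at least $3m-\frac{4m}{k-1}-1$.
\end{theorem}
\begin{proof}
Run the standings adversary for $t$ rounds. Since $P_t(m)>2m$, at least two labels other than $1$ have fewer than $m$ losses. One of them, $b$, is not playing against $1$ in round $t$. If $b$ is playing in round $t$, let $s$ be the round in which that game began. Otherwise, let $s=t+1$.

Now run the tournament again. Decide games that begin before round $s$ as before. In all later games, let $b$ beat every opponent, and let $1$ beat every opponent except $b$. The games of $b$ that began before round $s$ also ended before it, so $b$ never reaches $m$ losses. Hence label $1$ must do so.

Label $1$ loses only to $b$, and only in games that begin in round $s$ or later. If $s\le t$, then $b$ begins the same game in round $s$ as in the first run, and is busy with another opponent through round $t$. In either case, label $1$ has no losses after $t$ rounds. The depth is therefore at least $t+m$.

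For the last claim, let $t$ be the largest integer below $2m-4m/(k-1)$. If $t\le0$, the claimed bound is at most $m$ and is trivial. Otherwise $U_t(m)\ge(k-1)(m-t/2)>2m$, and~\eqref{sandwich} gives $Q_t(m)>m$.
\end{proof}

The depth of a weighted tournament of finite ratio is also at least $\log_2k$, since the standings adversary lets at most half of the undefeated labels lose in any round. Together with Theorem~\ref{T:weighted}, this gives a ratio of at least $3-o(1)$ as $k\to\infty$, uniformly in $m$.

\begin{proof}[Proof of Corollary~\ref{C:limit}]
Fix $x>2$, and let $t=\lceil xm\rceil$ and $\pi=\Pr[B_t\le m-1]$. Stirling's formula gives $\pi=\exp(-tI(1/x)+o(t))$. Since $(k-1)\pi\le U_t(m)\le m(k-1)\pi$ and $m=k^{o(1)}$,
\[
U_t(m)=k^{\,1-c\,xI(1/x)+o(1)} .
\]
If $x>\xi(c)$, then $U_t(m)<1$ for large $k$. So $G(k,m)\le t$, and depth $t+m-1$ suffices without weights. If $x<\xi(c)$, then $U_t(m)>2m$ for large $k$. So $Q_t(m)>m$ by~\eqref{sandwich}, and Theorem~\ref{T:weighted} shows that depth $t+m$ is necessary even with weights. Let $x$ tend to $\xi(c)$ from both sides.
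\end{proof}

Finally, suppose that regret is averaged over the rounds actually played, so that a tournament may gain by stopping early. In this setting the lower bound of~\cite{BLR} is $2$.

\begin{theorem}
For every tournament on $k\ge4$ labels, there are a sequence of outcomes, lasting $t$ rounds, and a probability vector $p$ with $p_w<\max_yp_y$, such that
\[
t\,\bigl(\max_yp_y-p_w\bigr)\ge\left(3-\frac3{\log_2(2k/3)}\right)\cost(p).
\]
\end{theorem}
\begin{proof}
Let labels $1$, $2$ and $3$ beat all other labels. Let $1$ and $2$ beat $3$, and let them win alternately against each other. Decide the remaining games as the standings adversary does. Take $\mu$ and the vector $p$ that gives equality in Lemma~\ref{L:cut}. If $\mu=0$, then $\cost(p)=0$ and we are done. So assume that $\mu>0$.

Since $\lambda(\{1,2\})=0$, the champion is $1$ or $2$. Suppose that $1$ and $2$ played each other $\alpha$ times, and that $3$ played $\beta$ games against them. A round contains at most one of these games, so $\alpha+\beta\le t$. The label in $\{1,2\}$ that is not champion gives $\mu\le(\alpha+1)/2$, and label $3$ gives $\mu\le\beta$. Hence $3\mu\le t+1$.

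Let $n_j$ be the number of undefeated labels among $4,\dots,k$ after $j$ rounds. At most three of them play against $1$, $2$ or $3$ in the next round, and at least half of the others remain undefeated. Thus $n_{j+1}+3\ge(n_j+3)/2$, and $n_t+3\ge k/2^t$. As $\mu>0$, we have $n_t=0$, so $t\ge\log_2(k/3)$. Therefore
\[
\frac t\mu\ge3-\frac3{t+1}\ge3-\frac3{\log_2(2k/3)} .\qedhere
\]
\end{proof}

\end{document}
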